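# Smoothed complexity of the ADMM and of a semismooth Newton-CG based PPA for convex matrix optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study linearly constrained convex programs with $d$ primal and dual variables, whose cost vector and right-hand side carry independent Gaussian noise of variance $\sigma^2$. The constraint map has norm at most one and is not perturbed. The iteration bounds concern the perturbed instances that have a KKT point of norm at most $R$. For a surjective constraint map, we prove that the classical alternating direction method of multipliers (ADMM), with unit penalty and step length, reaches a KKT residual $\varepsilon$ in an expected number of $O((1+dR^2/\sigma^2)\log(2+R/\varepsilon))$ iterations. The quadratic dependence on $R/\sigma$ and the logarithmic dependence on $\varepsilon$ are optimal. The bound follows from a theorem on proximal point algorithms (PPAs) for arbitrary maximal monotone operators. For these operators we also determine, up to an absolute constant, how likely Rockafellar's Lipschitz condition is to fail with a given modulus. For semidefinite programs and matrix spectral norm approximation problems, we show that a semismooth Newton-CG based proximal method of multipliers needs, with probability $1-\delta$, only $\mathrm{poly}(d,R,1/\sigma,1/\delta)+O(\log\log(1/\varepsilon))$ Newton steps. No error bound, strict complementarity or nondegeneracy is assumed.

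**Keywords** Smoothed analysis · ADMM · PPA · Semismooth Newton-CG method · Spectral norm approximation · Semidefinite programming

**Mathematics Subject Classification** 90C25 · 90C22 · 47H05 · 68Q25

## 1 Introduction

Let $\mathcal X$ be a finite dimensional Euclidean space, $h$ a closed proper convex function on $\mathcal X$, and $M:\mathcal X\to\Re^p$ a linear map, scaled so that $\|M\|\le1$. We are concerned with the problem

$$\min\{h(x)+\langle q,x\rangle\mid Mx=c\}.\tag{1}$$

Write $z=(x,y)$, $g=(-q,c)$ and $d=\dim\mathcal X+p$. The KKT conditions of (1) form the maximal monotone inclusion

$$g\in\mathcal T(z),\qquad \mathcal T(x,y):=(\partial h(x)-M^*y,\ Mx),\tag{2}$$

and we measure accuracy by $\operatorname{res}(z):=\operatorname{dist}(g,\mathcal T(z))$.

Semidefinite programming (SDP) is the case where $h$ is the indicator function of the positive semidefinite cone. A second example comes from the matrix norm approximation (MNA) problem

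$$\min\Big\{\Big\|A_0-\sum_{i=1}^p y_iA_i\Big\|_2\ \Big|\ By-b\in\mathcal Q\Big\},\qquad \mathcal Q=\{0\}^{n_1}\times\Re^{n_2}_+,\tag{3}$$

where $A_i\in\Re^{m\times n}$, $m\le n$, and $\|\cdot\|_2$ is the spectral norm. Its dual has the form (1) with $q=-(A_0,b)$ and $c=0$. There $h$ is the indicator function of the product of the unit nuclear norm ball and the dual cone of $\mathcal Q$.

Chen, Liu, Sun and Toh [6] solved large instances of (3) by a dual PPA with semismooth Newton-CG inner iterations, an approach used for SDP in [25]. In their experiments the ADMM was quick on some instances and stalled on others, whereas the Newton based method reached high accuracy consistently. Their local convergence theorems assume Rockafellar's Lipschitz condition [21] and constraint nondegeneracy. These are properties of the unknown solution, and the associated constants can be arbitrarily bad.

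Later work has weakened such assumptions. Quadratic growth gives fast convergence of the outer loop [7]. Strict complementarity gives local linear convergence on SDP for the ADMM [14] and for the primal-dual hybrid gradient method [13]; slow phases of the ADMM are studied in [15]. It has also long been known that the assumptions hold for almost all data [2,19,21]. These results do not bound the rate, or the time at which it sets in, in terms of the size of the problem. Without any assumption, a PPA with fixed parameter may need of the order of $\varepsilon^{-2}$ iterations [10].

We address this gap through the smoothed analysis of Spielman and Teng [22]. The function $h$, the map $M$ and a vector $g_0$ are arbitrary, and the algorithm is run on the instance

$$g\sim N(g_0,\sigma^2I_d).\tag{4}$$

Any sparsity, symmetry or degeneracy of $M$ is therefore retained. For (3), the model perturbs $A_0$ and $b$ and adds a small linear term $-\langle c,y\rangle$ to the objective. Our bounds apply on the event that a KKT point of norm at most $R$ exists, and they count iterations in exact arithmetic.

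There are three main results. The first is that the ADMM with unit penalty and step length, applied to any problem (1) with $M$ surjective, needs in expectation

$$O\Big(\Big(1+\frac{dR^2}{\sigma^2}\Big)\log\Big(2+\frac R\varepsilon\Big)\Big)$$

iterations (Theorem 3.3). Other fixed penalties are covered as well. This is a case of a theorem for all preconditioned PPAs and all maximal monotone operators (Theorem 3.2). Examples show that the orders in $R/\sigma$ and $\varepsilon$ are optimal. They also show that the iteration count can have a tail of order $1/t$, so that occasional long stalls persist under noise.

The second result is that Rockafellar's condition fails to hold with modulus $\kappa$ with probability $O(\sqrt d\,R/(\sigma\kappa))$, for every maximal monotone operator (Theorem 3.1). This is sharp in all parameters.

The third result concerns SDP and MNA problems. With probability $1-\delta$, strict complementarity and nondegeneracy hold with inverse polynomial margins, and a semismooth Newton-CG based PPA takes $\mathrm{poly}(d,R,1/\sigma,1/\delta)+O(\log\log(1/\varepsilon))$ Newton steps in total (Theorem 4.1). The algorithm differs from that of [6] in having a proximal term in $y$, as in [18,20], and in its explicit parameter rules.

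The closest earlier bounds that we know are for polyhedral problems with a random matrix. Anagnostides and Sandholm [3] gave a smoothed analysis of first order methods for matrix games. Xiong [24] analyzed a restarted primal-dual method on random linear programs. Perturbations of the cost or the right-hand side alone were used in [5,16] for discrete and linear optimization. For SDP, it is shown in [26] that randomizing a few bits of each entry makes exact feasibility decidable in expected polynomial time. That result rests on the ellipsoid method and does not concern the algorithms studied here.

Our starting point is Minty's parametrization of a monotone graph, whose measure theoretic consequences are developed in [1]. We combine it with the Wills functional [11]. As in [23], we use a maximal ergodic inequality for the heat semigroup to avoid constants exponential in $d$. The two new estimates are Proposition 3.1, which shows that approximate solutions occupy a small set on average, and Lemma 3.1, which shows that a slow proximal trajectory must occupy a large one.

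Section 2 collects the tools. Section 3 treats general monotone operators and the ADMM, and Sect. 4 treats the Newton based method. Lower bounds are given in Sect. 5, and Sect. 6 concludes.

**Notation** The norm $\|\cdot\|$ is the Euclidean (Frobenius) norm for elements of a space and the operator norm for linear maps. We write $\mathbb B_s$ for the closed ball of radius $s$ about the origin, $N_{\mathcal C}$ for the normal cone map of $\mathcal C$, and $\phi_s$ for the density of $N(0,s^2I_d)$. The letter $C$ denotes positive absolute constants that may change from line to line. Upper bounds on probabilities and expectations are proved through measurable majorants.

## 2 Preliminaries

We first recall some standard facts.

**Proposition 2.1** (cf. [4]) *Let $\mathcal T$ be maximal monotone on $\Re^d$.*

(i) *The sets $\mathcal T^{-1}(g)$ are convex. The resolvent $J=(I+\mathcal T)^{-1}$ is defined everywhere and satisfies*
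$$\|Ju-Ju'\|^2+\|(u-Ju)-(u'-Ju')\|^2\le\|u-u'\|^2 .$$

(ii) *If $\operatorname{dom}\mathcal T$ meets the interior of $\mathbb B_R$, then $F=(\mathcal T+N_{\mathbb B_R})^{-1}$ is maximal monotone and upper semicontinuous. Its values are nonempty compact convex subsets of $\mathbb B_R$. In particular, $F$ maps connected sets to connected sets.*

**Proposition 2.2** (Hopf–Dunford–Schwartz, cf. [17]) *Let $P$ be a positive linear operator that is a contraction on both $L^1(\mu)$ and $L^\infty(\mu)$. For $0\le f\in L^1(\mu)$ and $t>0$,*
$$\mu\Big\{\sup_{n\ge1}\frac1n\sum_{j=0}^{n-1}P^jf>t\Big\}\le\frac1t\int f\,d\mu .$$

We measure the size of a set by a rescaled Wills functional.

**Definition 2.1** (cf. [11]) For a nonempty set $Y\subset\Re^d$ and $s>0$, let
$$W_s(Y):=\int_{\Re^d}\sup_{a\in Y}\phi_s(u-a)\,du .$$

This functional is monotone under inclusion and invariant under translations. Moreover, $W_{\alpha s}(\alpha Y)=W_s(Y)$ for $\alpha>0$.

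**Proposition 2.3** (i) *If $Y$ is connected, then $\operatorname{diam}Y\le\sqrt{2\pi}\,s\,W_s(Y)$.*

(ii) *For any $a_1,\dots,a_N\in Y$,*
$$W_s(Y)\ge\sum_{i=1}^N\Big(\sum_{j=1}^N e^{-\|a_i-a_j\|^2/(8s^2)}\Big)^{-1}.$$

*Proof* (i) Take two points of $Y$ and let the first coordinate axis pass through them. For each $t$ between their first coordinates, $Y$ contains a point $a$ with first coordinate $t$. The integral of $\phi_s(u-a)$ over the hyperplane $u_1=t$ is $1/(\sqrt{2\pi}s)$. Integrating over $t$ gives the claim.

(ii) Put $f_i=\phi_s(\cdot-a_i)$. A maximum dominates a weighted mean, so
$$\max_i f_i\ge\sum_i\frac{f_i}{\sum_j\sqrt{f_j/f_i}}.$$
By Jensen's inequality for the density $f_i$, the $i$th term has integral at least $(\sum_j\int\sqrt{f_if_j})^{-1}$. Finally, $\int\sqrt{f_if_j}=e^{-\|a_i-a_j\|^2/(8s^2)}$. □

## 3 Smoothed analysis of the proximal point framework

In Sects. 3.1–3.3, $\mathcal T$ is an arbitrary maximal monotone operator on $\Re^d$, and $g$ is distributed as in (4).

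### 3.1 A volume estimate for approximate solutions

**Proposition 3.1** *Let $F$ be maximal monotone with range in $\mathbb B_R$, and let $\alpha\ge\sqrt d\,R/\sigma$. Put $J=(I+F/\alpha)^{-1}$ and*
$$U_s(g):=\int_{\Re^d}\phi_s(Ju-g)\,du,\qquad s>0 .$$
*Then the following statements hold.*

(i) $W_{\alpha s}(F(g+\mathbb B_s))\le\sqrt e\,U_s(g)$ *for all $g$ and $s$.*

(ii) $U_s*\phi_t=U_{\sqrt{s^2+t^2}}$*, and $U_s\le e$ everywhere when $s\ge\sigma$.*

*In particular, $\mathbb E\,U_s(g)\le e$ for every $s>0$.*

*Proof* (i) Let $z\in F(g+v)$ with $\|v\|\le s$, and put $u'=g+v+z/\alpha$. Then $Ju'=g+v$. For any $u$, let $\zeta=(u-u')-(Ju-Ju')$. By Proposition 2.1(i),
$$\begin{aligned}\|Ju-g\|^2&=\|Ju-Ju'\|^2+2\langle u-u'-\zeta,v\rangle+\|v\|^2\\&\le\|u-u'+v\|^2-\|\zeta\|^2-2\langle\zeta,v\rangle\\&\le\|u-g-z/\alpha\|^2+s^2 .\end{aligned}$$
Hence $\phi_s(u-g-z/\alpha)\le\sqrt e\,\phi_s(Ju-g)$. Take the supremum over $z$ and integrate over $u$.

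(ii) The identity follows from Tonelli's theorem. Since $\|u-Ju\|\le R/\alpha\le\sigma/\sqrt d$, Young's inequality gives
$$\|Ju-g\|^2\ge\frac{\|u-g\|^2}{1+1/d}-d\,\|u-Ju\|^2\ge\frac{\|u-g\|^2}{1+1/d}-\sigma^2 .$$
Thus $U_s(g)\le(1+1/d)^{d/2}e^{\sigma^2/(2s^2)}\le e$ for $s\ge\sigma$. The last assertion follows from $\mathbb E\,U_s(g)=U_{\sqrt{s^2+\sigma^2}}(g_0)$. □

### 3.2 The Lipschitz condition

Given $R,\kappa>0$, we call $g$ *$(R,\kappa)$-regular* if $\mathcal T^{-1}(g)$ is a single point $\bar z$ and

$$\emptyset\ne\mathcal T^{-1}(g+v)\subset\bar z+\mathbb B_{\kappa\|v\|}\qquad\text{whenever }\|v\|\le R/\kappa.\tag{5}$$

In the terminology of [21], $(\mathcal T-g)^{-1}$ is then Lipschitz continuous at the origin with modulus $\kappa$.

**Theorem 3.1** *The probability that $\mathcal T^{-1}(g)$ meets $\mathbb B_R$ and $g$ is not $(R,\kappa)$-regular is at most $C\sqrt d\,R/(\sigma\kappa)$.*

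*Proof* We may assume that $\operatorname{dom}\mathcal T$ meets $\mathbb B_R$. Let
$$F=(\mathcal T+N_{\mathbb B_{3R}})^{-1},\qquad \alpha=3\sqrt d\,R/\sigma,\qquad s_0=\sigma/\sqrt d .$$
We may also assume $\kappa\ge2\alpha$, since otherwise the bound is trivial. Consider the property

$$\operatorname{diam}F(g+\mathbb B_s)\le\kappa s\qquad\text{for all }s>0.\tag{6}$$

Suppose that (6) holds and $\bar z\in\mathcal T^{-1}(g)\cap\mathbb B_R$. For $\|v\|\le R/\kappa$, the nonempty set $F(g+v)$ lies in $\bar z+\mathbb B_{\kappa\|v\|}\subset\mathbb B_{2R}$. It therefore equals $\mathcal T^{-1}(g+v)\cap\mathbb B_{3R}$. As $\mathcal T^{-1}(g+v)$ is convex, it has no other points. Thus $g$ is regular, and it suffices to bound the probability that (6) fails.

For $s\ge s_0$ the inequality in (6) is automatic, because $6R=2\alpha s_0$. If it fails at some $s<s_0$, then Propositions 2.1(ii), 2.3(i) and 3.1(i) give

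$$U_{s'}(g)>\frac{\kappa}{6\alpha}\qquad\text{for all }s'\in[s,\sqrt2s].\tag{7}$$

Define $P_tf=e^{-t}f*\phi_{s_0\sqrt t}$ and $G=\int_0^\infty P_t\,\phi_\sigma(\cdot-g_0)\,dt$. Since $P_tG\le G$, each $P_t$ is a positive contraction on $L^1(G\,du)$ and on $L^\infty$. Since $\phi_{\sigma\sqrt{1+t/d}}\ge e^{-t/2}\phi_\sigma$, we have $G\ge\frac23\phi_\sigma(\cdot-g_0)$. Proposition 3.1(ii) gives $\int U_sG\le e$ for all $s$. For $\eta>0$, Proposition 2.2 applied to $P_\eta$ and $U_{s_0\sqrt\eta}$ now shows that
$$\mathcal M_\eta(g):=\sup_{n\ge1}\frac1n\sum_{j=0}^{n-1}e^{-j\eta}\,U_{s_0\sqrt{(j+1)\eta}}(g)$$
satisfies $\Pr\{\mathcal M_\eta>t\}\le3e/(2t)$.

Assume (7) and take $n=\lfloor2s^2/(\eta s_0^2)\rfloor$. As $\eta\to0$, the proportion of terms to which (7) applies tends to $1/2$, and $e^{-j\eta}\ge e^{-2}$ in all of them. Hence $\liminf_{\eta\to0}\mathcal M_\eta(g)>\kappa/(100\alpha)$. By Fatou's lemma along a sequence $\eta\to0$, this has probability at most $150e\,\alpha/\kappa$. □

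*Remark 3.1* Let $\mathcal T$ be the normal cone map of the dual feasible set of (3), and let $g=(A_0,b)$. Theorem 3.1 then bounds the modulus $a_g$ assumed in [6, Theorem 3.2]. For this conclusion only $A_0$ and $b$ need to be perturbed.

### 3.3 The expected number of iterations

For a self-adjoint $H\succeq0$, the preconditioned PPA generates a sequence with

$$g+H(z^{k-1}-z^k)\in\mathcal T(z^k),\qquad k\ge1.\tag{8}$$

The classical PPA has $H=\lambda^{-1}I$. The ADMM and the primal-dual hybrid gradient method are also known to be proximal point methods [8,12].

The usual analysis under (5) gives an iteration count proportional to $\kappa^2$. A tail of order $1/\kappa$ does not make this integrable, so Theorem 3.1 is not enough to bound the expectation. We instead estimate how often a trajectory can visit a small set.

**Lemma 3.1** *Let $u_0,u_1,\dots$ be points of a Euclidean space whose increments $r_k=u_k-u_{k-1}$ satisfy*
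$$\langle r_i-r_j,u_i-u_j\rangle\le0\qquad\text{for all }i,j\ge1 .$$
*Then $\|r_k\|$ is nonincreasing. Suppose that $\rho/2\le\|r_k\|\le\rho$ for $k_0<k\le k_0+4N$, where $\rho>0$. If $a\ge1$, $K\subset\{k_0+1,\dots,k_0+N\}$ and $\operatorname{diam}\{u_k:k\in K\}\le a\rho$, then $|K|\le150a^2$.*

*Proof* The hypothesis gives
$$\|u_{i-1}-u_{j-1}\|^2\ge\|u_i-u_j\|^2+\|r_i-r_j\|^2 .$$
Hence $\|u_{k+l}-u_k\|$ is nonincreasing in $k$ for each $l$, and

$$D_k:=\|r_k\|^2-\|r_{k+1}\|^2\ge\|r_{k+1}-r_k\|^2.\tag{9}$$

Normalize $\rho=1$. Let $j=\max K$ and $\ell=j-\min K$. Call a positive difference of two elements of $K$ a *lag*. Then

$$\|u_{k+l}-u_k\|\le a\qquad\text{for every lag $l$ and all }k\ge j.\tag{10}$$

If $\ell\le4a$, then $|K|\le5a$ and we are done. Otherwise let $\ell_0$ be the smallest lag exceeding $4a$. We estimate from both sides the sum
$$S:=\sum_k w_k(\|r_k\|^2-\|r_{k+\ell}\|^2),\qquad w_k:=\max\{0,\,1-|k-j-\ell|/\ell\}.$$
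The weights are supported on $j<k<j+2\ell$. They satisfy $\sum w_k=\ell$ and $\sum|w_{k+1}-w_k|=2$.

*Lower bound.* Let $j<k\le j+3\ell$, so that $\|r_k\|\ge1/2$. By (10), the mean of $r_k,\dots,r_{k+\ell_0-1}$ has norm below $1/4$. One of these vectors is therefore at distance at least $1/4$ from $r_k$. By (9) and the Cauchy–Schwarz inequality,
$$\|r_k\|^2-\|r_{k+\ell_0}\|^2\ge\frac1{16\ell_0}.$$
Adding $\lfloor\ell/\ell_0\rfloor\ge\ell/(2\ell_0)$ such inequalities in each term of $S$ yields

$$S\ge\frac{\ell^2}{32\ell_0^2}.\tag{11}$$

*Upper bound.* Put $b_k=u_{k+\ell}-u_k$, so that $r_{k+\ell}-r_k=b_k-b_{k-1}$. Summation by parts, (9) and (10) give
$$\begin{aligned}S&=\sum_{k\ge j}\big\langle b_k,\ w_{k+1}(r_{k+1}+r_{k+1+\ell})-w_k(r_k+r_{k+\ell})\big\rangle\\&\le4a+a\sum_i(w_i+w_{i-\ell+1})\sqrt{D_i}.\end{aligned}$$
On the other hand, $S=\sum_i\Omega_iD_i$ with $\Omega_i=w_{i-\ell+1}+\dots+w_i$. The weights lie in $[0,1]$ and change by at most $1/\ell$ per step, so
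$$\Omega_i\ge\frac\ell2\max\{w_i^2,\ w_{i-\ell+1}^2\}.$$
Consequently,
$$\sum_iw_i\sqrt{D_i}\le\Big(2\ell\sum_iw_i^2D_i\Big)^{1/2}\le2\sqrt S,$$
and the same bound holds with $w_{i-\ell+1}$ in place of $w_i$. Thus $S\le4a+4a\sqrt S$, which implies $\sqrt S\le5a$.

Together with (11), this gives $\ell\le29a\ell_0$. Hence $K$ is covered by at most $30a$ intervals of $\ell_0$ consecutive integers. By the choice of $\ell_0$, two elements of $K$ in one interval differ by at most $4a$. Each interval thus contains at most $5a$ elements of $K$. □

**Theorem 3.2** *Let $R,L,\varepsilon>0$. Let $N_\varepsilon(g)$ be the supremum of*
$$|\{k\ge1:\operatorname{res}(z^k)>\varepsilon\}|$$
*over all $0\preceq H\preceq LI$ and all sequences $(z^k)_{k\ge0}$ in the interior of $\mathbb B_R$ that satisfy* (8)*. Set $N_\varepsilon(g)=0$ if there is no such sequence. Then*
$$\mathbb E\,N_\varepsilon\le C\Big(1+\frac{dL^2R^2}{\sigma^2}\Big)\log\Big(2+\frac{LR}\varepsilon\Big).$$

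In particular, the starting point and the preconditioner may be chosen after $g$ is known.

*Proof* We may assume that $\operatorname{dom}\mathcal T$ meets the interior of $\mathbb B_R$. Apply Proposition 3.1 with
$$F=(\mathcal T+N_{\mathbb B_R})^{-1},\qquad\alpha=\max\{\sqrt d\,R/\sigma,\ 1/L\}.$$
Given an admissible sequence, put $u_k=H^{1/2}z^k$. By (8) and the monotonicity of $\mathcal T$, Lemma 3.1 applies to $(u_k)$. Moreover,
$$z^k\in F(g-H^{1/2}r_k),\qquad\operatorname{res}(z^k)\le\sqrt L\,\|r_k\|,\qquad\|r_1\|\le2R\sqrt L .$$

Fix $\rho>0$ and put $s=\sqrt L\rho$. The indices with $\rho/2<\|r_k\|\le\rho$ form an interval. Suppose that it has at least $4N$ elements, and consider the first $N$. The corresponding points $z^k$ lie in $F(g+\mathbb B_s)$.

For one of these indices $i$, put $t_j=\|u_i-u_j\|^2/\rho^2$. By Lemma 3.1, at most $150(1+4t)$ of the $N$ indices have $t_j\le t$. Since $\|z^i-z^j\|^2\ge t_j\rho^2/L$, we obtain, with $\Lambda=8\alpha^2L^2$,
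$$\sum_je^{-\|z^i-z^j\|^2/(8\alpha^2s^2)}\le\sum_je^{-t_j/\Lambda}\le\int_0^\infty150(1+4t)e^{-t/\Lambda}\frac{dt}\Lambda\le C\alpha^2L^2 .$$
Propositions 2.3(ii) and 3.1(i) now give $N\le C\alpha^2L^2U_s(g)$. Therefore
$$|\{k:\rho/2<\|r_k\|\le\rho\}|\le3+C\alpha^2L^2\,U_{\sqrt L\rho}(g).$$

The right side does not depend on $H$ or on the sequence, and its expectation is at most $C\alpha^2L^2$. Sum over those levels $\rho=2^{1-l}R\sqrt L$, $l\ge0$, that exceed $\varepsilon/\sqrt L$. There are at most $C\log(2+LR/\varepsilon)$ of them. □

### 3.4 Application to the ADMM

We return to (1) and (2), and assume that $M$ is surjective. The dual problem is
$$\min\{h^*(s)-\langle c,y\rangle\mid M^*y-s=q\}.$$
Apply the classical ADMM to it, with multiplier $x$, penalty $\beta$ and unit step length. Eliminating $s$ gives the following scheme. For problem (3) it is the ADMM of [6, Sect. 5] with a fixed penalty and $\varrho=1$, apart from the initialization.

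**Algorithm 3.1** (ADMM) *Given $\beta>0$, start from $(x^0,y^0)=0$ and iterate*
$$\begin{aligned}x^{k+1}&=(I+\beta\partial h)^{-1}\big(x^k+\beta(M^*y^k-q)\big),\\y^{k+1}&=y^k+(\beta MM^*)^{-1}\big(c-M(2x^{k+1}-x^k)\big).\end{aligned}$$

**Theorem 3.3** *Let $M$ be surjective with $\|M\|\le1$, let $g$ follow* (4)*, and put $L=\beta+1/\beta$. Let $N_\varepsilon$ be the number of $k\ge1$ with $\operatorname{res}(x^k,y^k)>\varepsilon$ if* (2) *has a solution in $\mathbb B_R$, and let $N_\varepsilon=0$ otherwise. Then*
$$\mathbb E\,N_\varepsilon\le C\Big(1+\frac{dL^4R^2}{\sigma^2}\Big)\log\Big(2+\frac{L^2R}\varepsilon\Big).$$

*Proof* We first reduce to $MM^*=I$. Let $E=(MM^*)^{1/2}\preceq I$, and replace $(M,c,y)$ by $(E^{-1}M,E^{-1}c,Ey)$. The algorithm is invariant under this substitution. Norms of solutions do not increase, and residuals do not decrease. The new data vector has covariance at least $\sigma^2I$, so it is the sum of an $N(0,\sigma^2I)$ vector and an independent vector. Conditioning on the latter returns us to the model (4).

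The iterates satisfy (8) with
$$H=\begin{bmatrix}\beta^{-1}I&M^*\\M&\beta MM^*\end{bmatrix},\qquad0\preceq H\preceq LI .$$
Let $\bar z=(\bar x,\bar y)\in\mathbb B_R$ be a solution, and put
$$a_k=\|x^k-\bar x+\beta M^*(y^k-\bar y)\|=\sqrt\beta\,\|H^{1/2}(z^k-\bar z)\| .$$
Monotonicity gives $a_k\le a_0\le(1+\beta)R$. The resolvent is nonexpansive, so $\|x^{k+1}-\bar x\|\le a_k$. Hence $\|y^k-\bar y\|\le2(1+\beta)R/\beta$, and
$$\|z^k\|\le(4+\beta+2/\beta)R<4LR\qquad\text{for all }k.$$
Apply Theorem 3.2 with radius $4LR$. □

*Remark 3.2* A suitable $R$ is sometimes known in advance. Suppose that (3) is unconstrained, that $A_1,\dots,A_p$ are orthonormal, and that $\|c\|\le1/(2\sqrt m)$. The perturbed objective is then at least $\|y\|/(2\sqrt m)-\|A_0\|_2$. Comparison with $y=0$ gives a KKT point of norm at most $1+4\sqrt m\,\|A_0\|_2$.

## 4 A semismooth Newton-CG based PPA

In this section $h$ is the indicator function of a product $\mathcal C$ of blocks. Each block is a linear subspace, a positive semidefinite cone (possibly $\Re_+$), or a unit nuclear norm ball. This class contains SDP and the dual of (3). We write $\Pi$ for the projection onto $\mathcal C$. The only assumption on $M$ is $\|M\|\le1$.

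### 4.1 Strict complementarity and nondegeneracy

We assign a *margin* to each block component $W$ of a point $w\in\mathcal X$.

- For a subspace, the margin is $+\infty$.
- For a semidefinite cone, it is the smallest modulus of an eigenvalue of $W$.
- For a nuclear norm ball and $\|W\|_*\le1$, it is $1-\|W\|_*$.
- For a nuclear norm ball and $\|W\|_*>1$, let $\xi_1\ge\dots\ge\xi_m$ be the singular values of $W$. The projection replaces them by $(\xi_i-\theta)_+$, where $\theta>0$ solves $\sum_i(\xi_i-\theta)_+=1$. The margin is $\min\{\theta,|\xi_1-\theta|,\dots,|\xi_m-\theta|\}$.

Let $\gamma(w)$ be the minimum of $1$ and the margins of all blocks.

**Lemma 4.1** (i) *The function $\gamma$ is $2\sqrt d$-Lipschitz and positive almost everywhere.*

(ii) *For $\lambda\ge1$, $\gamma\big(\Pi(w)+\lambda(w-\Pi(w))\big)\ge\gamma(w)$.*

(iii) *On $\{\gamma>0\}$ the map $\Pi$ is smooth, and $\|\Pi''(w)\|\le Cd^{3/2}/\gamma(w)$.*

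*Proof* Eigenvalues, singular values and $\theta$ are $1$-Lipschitz, and the nuclear norm is $\sqrt d$-Lipschitz. A zero margin confines the spectrum to finitely many hyperplanes. This proves (i).

The map in (ii) fixes the positive eigenvalues and multiplies the negative ones by $\lambda$. Outside a nuclear norm ball, it fixes the positive numbers $\xi_i-\theta$ and multiplies $\theta$ and the remaining differences by $\lambda$. Inside the ball it is the identity. This proves (ii).

For (iii), the projection onto the semidefinite cone is $\Pi_+(W)=(W+E)/2$, where $E=(W^2)^{1/2}$. It is smooth at nonsingular $W$. The derivatives of $E$ in a unit direction $D$ satisfy $\|E'\|\le1$ and
$$EE''+E''E=2D^2-2(E')^2 .$$
Hence $\|E''\|\le2/\gamma$.

Outside a nuclear norm ball, the projection is twice the upper right block of $\Pi_+(Y)$, where
$$Y=\begin{bmatrix}0&W\\W^T&0\end{bmatrix}-\theta I,\qquad\operatorname{Tr}\Pi_+(Y)=1 .$$
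All eigenvalues of $Y$ have modulus at least $\gamma$, and the derivative of the trace in $\theta$ is at most $-1$. Thus $\theta$ is a smooth function of $W$, and $\|Y'\|\le C\sqrt d$. Let $r\ge1$ be the number of positive eigenvalues of $Y$. Differentiating the trace equation twice gives $r|\theta''|\le Cd^{3/2}/\gamma$. The second derivative of $\Pi_+(Y)$ is
$$\Pi_+''(Y)[Y',Y']-\theta''\,\Pi_+'(Y)I,$$
and $\|\Pi_+'(Y)I\|=\sqrt r$. The bound follows. □

For a KKT point $(\bar x,\bar y)$ put $\bar s=M^*\bar y-q$, so that $\bar x=\Pi(\bar x+\bar s)$. The number $\gamma(\bar x+\bar s)$ quantifies strict complementarity.

**Proposition 4.1** *Let $\delta\in(0,1)$ and*
$$t_0=\min\Big\{\frac1{2d^2},\ \frac{\sigma\sqrt\delta}{6d^{3/2}}\Big\}.$$
*With probability at least $1-2\delta$, every KKT point satisfies $\gamma(\bar x+\bar s)\ge\delta t_0/(4d)$.*

*Proof* The proof is given in the Appendix. □

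By [6, Proposition 4.3], constraint nondegeneracy for MNA subproblems amounts to definiteness of the Newton matrices. The next result gives a lower bound on these matrices at the solution, uniformly in the proximal parameter.

**Proposition 4.2** *Suppose that $g$ is $(R,\kappa)$-regular with $\kappa\ge1$, and that $\gamma(\bar x+\bar s)>0$. Then*
$$\lambda M\,\Pi'(\bar x+\lambda\bar s)\,M^*\succeq\frac1{2\kappa^2}I\qquad\text{for all }\lambda\ge1 .$$

*Proof* The derivative $V=\Pi'(\bar x+\lambda\bar s)$ exists by Lemma 4.1, and $0\preceq V\preceq I$. Let $x(y)=\Pi(\bar x+\lambda(M^*y-q))$. Then $(x(y),y)\in\mathcal T^{-1}(g+v(y))$, where
$$v(y)=\big((\bar x-x(y))/\lambda,\ M(x(y)-\bar x)\big).$$
By (5), $\|y-\bar y\|\le\kappa\|v(y)\|$ near $\bar y$. Differentiate along a unit eigenvector $\eta$ of $\lambda MVM^*$ with eigenvalue $\nu$. This gives
$$1\le\kappa^2(\|VM^*\eta\|^2+\nu^2)\le\kappa^2(\nu/\lambda+\nu^2),$$
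and hence $\nu\ge1/(2\kappa^2)$. □

### 4.2 The algorithm and its complexity

Given $z^k=(x^k,y^k)$ and $\lambda_k$, put $w_k(y)=x^k+\lambda_k(M^*y-q)$ and
$$f_k(y)=\max_{x\in\mathcal C}\Big\{\langle M^*y-q,x\rangle-\frac{\|x-x^k\|^2}{2\lambda_k}\Big\}-\langle c,y\rangle+\frac{\|y-y^k\|^2}{2\lambda_k}.$$
This function is strongly convex, with gradient
$$\nabla f_k(y)=M\Pi(w_k(y))-c+(y-y^k)/\lambda_k .$$

**Algorithm 4.1** (A semismooth Newton-CG based PPA) *Set $z^0=0$ and $\lambda_0=2$. For $k=0,1,\dots$, put $y=y^k$ and perform the following steps.*

*Step 1. While $\|\nabla f_k(y)\|>\lambda_k^{-4}$, take a Newton step:*

- *Step 1.1. Choose $V$ in Clarke's generalized Jacobian $\partial\Pi(w_k(y))$. Apply the conjugate gradient method, started from zero, to*
$$(\lambda_kMVM^*+\lambda_k^{-1}I)\eta=-\nabla f_k(y).$$
*Stop when the residual has norm at most $\min\{1/2,\|\nabla f_k(y)\|\}\,\|\nabla f_k(y)\|$.*
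- *Step 1.2. Replace $y$ by $y+t\eta$, where $t$ is the first of $1,\frac12,\frac14,\dots$ such that*
$$f_k(y+t\eta)\le f_k(y)+\tfrac t4\langle\nabla f_k(y),\eta\rangle .$$

*Step 2. Set $y^{k+1}=y$, $x^{k+1}=\Pi(w_k(y))$ and $\lambda_{k+1}=\lambda_k^{5/4}$.*

**Theorem 4.1** *Let $\mathcal C$ be as above, let $\|M\|\le1$, and let $g$ follow* (4)*. Assume $R\ge1$, $\sigma\le1$ and $0<\delta\le1/2$, and put $\Theta=dR/(\sigma\delta)$. With probability at least $1-\delta$ the following holds. If* (2) *has a solution in $\mathbb B_R$, then for every $\varepsilon\in(0,1/3)$, Algorithm 4.1 produces an iterate with $\operatorname{res}(z^k)\le\varepsilon$ after at most*
$$\Theta^C+C\log\log(1/\varepsilon)$$
*Newton steps in total. Each outer iteration with $\lambda_k\ge\Theta^C$ takes at most five Newton steps.*

*Proof* By Theorem 3.1 and Proposition 4.1, we may discard an event of probability $\delta$ and assume that $g$ is $(R,\kappa)$-regular and $\gamma(\bar x+\bar s)\ge\tau$, where $1\le\kappa\le\Theta^C$ and $\tau\ge\Theta^{-C}$. Below, "$\lambda$ is large" means that $\lambda$ exceeds a suitable absolute power of $\Theta$. Put $e_k=\|z^k-\bar z\|$.

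*The outer iterations.* Let $\tilde z=z^k+\lambda_k(0,\nabla f_k(y^{k+1}))$. Then $g+(\tilde z-z^{k+1})/\lambda_k\in\mathcal T(z^{k+1})$, and monotonicity gives

$$\|z^{k+1}-\bar z\|^2+\|\tilde z-z^{k+1}\|^2\le\|\tilde z-\bar z\|^2.\tag{12}$$

Hence $e_{k+1}\le e_k+\lambda_k^{-3}$. Since $\sum\lambda_k^{-3}\le1$, we have $e_k\le R+1$ and

$$\operatorname{res}(z^{k+1})\le e_k/\lambda_k+\lambda_k^{-4}\le(R+2)/\lambda_k.\tag{13}$$

Thus $C\log\log((R+2)/\varepsilon)$ outer iterations suffice. Applying (12) to the exact minimizer $\hat y$ of $f_k$ also gives

$$\|\hat y-\bar y\|\le e_k,\qquad\|\hat y-y^k\|\le e_k.\tag{14}$$

When $\lambda_k$ is large, (5) and (13) yield $e_{k+1}\le\kappa(e_k/\lambda_k+\lambda_k^{-4})$. Also $\max\{2\kappa,R+1\}\le\lambda_k^{1/8}$. If $e_k\le\lambda_k^{-b}$ with $b\le3$, it follows that
$$e_{k+1}\le\lambda_k^{-b-7/8}=\lambda_{k+1}^{-(0.8b+0.7)}\le\lambda_{k+1}^{-(b+0.1)} .$$
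We may start from $b=-1/8$. After 32 further iterations, and from then on, $e_k\le\lambda_k^{-3}$. This inequality therefore holds for all large $\lambda_k$.

*An arbitrary inner loop.* Write $\lambda=\lambda_k$ and $f=f_k$, and let $Q$ be the matrix in Step 1.1. The function $f$ is $\lambda^{-1}$-strongly convex with $2\lambda$-Lipschitz gradient, and $\lambda^{-1}I\preceq Q\preceq2\lambda I$. At least one conjugate gradient step is taken, so

$$-\langle\nabla f(y),\eta\rangle=\langle\eta,Q\eta\rangle\ge\|\nabla f(y)\|^2/(2\lambda).\tag{15}$$

The test in Step 1.2 is then passed by every $t\le3/(4\lambda^2)$. Each Newton step lowers $f$ by at least $3\|\nabla f(y)\|^2/(64\lambda^3)$. By strong convexity, it multiplies $f-\min f$ by at most $1-3/(32\lambda^4)$. By (14), the initial gap is at most $\lambda(R+1)^2$. The loop therefore ends within $C\lambda^4\log(\lambda R)$ steps. In particular, all outer iterations in which $\lambda_k$ is not large cost at most $\Theta^C$ Newton steps together.

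*An inner loop with $\lambda$ large.* Let $\mathcal Y=\hat y+\mathbb B_{\lambda^{-3}}$. By (14), this ball contains $y^k$, and
$$\|w_k(y)-(\bar x+\lambda\bar s)\|\le3\lambda^{-2}\qquad\text{for }y\in\mathcal Y .$$
By Lemma 4.1, the margin is at least $\tau/2$ within this distance of $\bar x+\lambda\bar s$, and $\Pi'$ is Lipschitz there with constant $K=Cd^{3/2}/\tau$. So $\nabla^2f$ is $K\lambda^2$-Lipschitz on $\mathcal Y$. By Proposition 4.2,
$$\nabla^2f\succeq\Big(\frac1{2\kappa^2}-\frac{3K}\lambda\Big)I\succeq\mu I\quad\text{on }\mathcal Y,\qquad\mu:=\frac1{4\kappa^2}.$$

Let $y\in\mathcal Y$ and $\Delta=\|y-\hat y\|$. Then $Q=\nabla^2f(y)$, and the conjugate gradient residual is at most $\|\nabla f(y)\|^2\le4\lambda^2\Delta^2$. Hence
$$\|y+\eta-\hat y\|\le\frac{(K+4)\lambda^2\Delta^2}{\mu}\le\lambda^{-1/2}\Delta .$$
In particular, $y+\eta\in\mathcal Y$ and $\|\eta\|\le2\lambda^{-3}$. Taylor's formula and (15) give
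$$f(y+\eta)-f(y)\le\tfrac12\langle\nabla f(y),\eta\rangle+\frac K{3\lambda}\|\eta\|^2\le\tfrac14\langle\nabla f(y),\eta\rangle ,$$
so the unit step is accepted. After five steps, $\Delta\le\lambda^{-11/2}$ and $\|\nabla f\|\le2\lambda^{-9/2}\le\lambda^{-4}$.

Combining this with the bound on the number of outer iterations completes the proof. □

## 5 Lower bounds

In both examples below, $g_0=0$, $\beta=1$, and $N_\varepsilon$ is the count in Theorem 3.3. The first shows that the orders in $R/\sigma$ and $\varepsilon$ in that theorem are optimal.

**Proposition 5.1** *If $R\ge2\sigma$, there is a problem* (1) *with $d=3$, $MM^*=I$ and $h$ the indicator function of a subspace, such that*
$$\mathbb E\,N_\varepsilon\ge C^{-1}\frac{R^2}{\sigma^2}\log\frac\sigma\varepsilon\qquad\text{for all }0<\varepsilon\le\sigma/8 .$$

*Proof* Let $\omega=\sigma/R$, $\mathcal C=\Re\times\{0\}$ and $M=(\omega,\sqrt{1-\omega^2})$. The KKT point has $(\bar x_1,\bar y)=(c,q_1)/\omega$. With probability greater than $1/4$ we have $\sigma/2\le\|(c,q_1)\|\le\sigma$, and then $\|\bar z\|\le R$.

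Each iteration multiplies the error in $(x_1,y)$ by the matrix $A$ below, and
$$A=\begin{bmatrix}1&\omega\\-\omega&1-2\omega^2\end{bmatrix},\qquad A^T\begin{bmatrix}1&\omega\\\omega&1\end{bmatrix}A=(1-\omega^2)\begin{bmatrix}1&\omega\\\omega&1\end{bmatrix}.$$
Since $\omega\le1/2$, on the above event
$$\operatorname{res}(z^k)=\omega\|z^k-\bar z\|\ge\frac{\sigma}{2\sqrt3}\,e^{-k\omega^2}.$$
The claim follows. □

This example belongs to the class of Sect. 4. On that class, the dependence on $\varepsilon$ is thus doubly logarithmic for Algorithm 4.1 and can be no better than logarithmic for the ADMM.

The second example shows that Theorem 3.1 is sharp and that the iteration count of the ADMM can be heavy tailed.

**Proposition 5.2** *Let $h$ be the indicator function of $[-a,a]^d$, where $a=R/\sqrt d$, and let there be no equality constraints.*

(i) *For every $\kappa>0$, the probability in Theorem 3.1 is at least $C^{-1}\min\{1,\sqrt d\,R/(\sigma\kappa)\}$.*

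(ii) *For every integer $t$ with $\sqrt d\,R/\sigma\le t\le a/(2\varepsilon)$,*
$$\Pr\{N_\varepsilon\ge t\}\ge C^{-1}\frac{\sqrt d\,R}{\sigma t}.$$

*Proof* Almost surely the solution is $a\operatorname{sign}(g)$, which has norm $R$. If $|g_i|<a/\kappa$ for some $i$, then setting $g_i$ to zero creates a solution at distance $2a$, and (5) fails. The coordinates are independent, and each has this property with probability at least $C^{-1}\min\{1,a/(\sigma\kappa)\}$. This proves (i).

The iterate $x^k$ is the projection of $kg$ onto the cube. If $a/(2t)<|g_i|<a/t$ for some $i$, then $\operatorname{res}(x^k)\ge|g_i|>\varepsilon$ for all $k\le t$. Since $a/t\le\sigma/d$, this event has probability at least $C^{-1}da/(\sigma t)$. This proves (ii). □

## 6 Conclusion

Gaussian noise in the cost and the right-hand side can replace the regularity assumptions in the convergence analysis of proximal methods. On instances with a KKT point of norm at most $R$, the ADMM has expected iteration complexity polynomial in $d$, $R/\sigma$ and $\log(R/\varepsilon)$, for every convex function $h$. For SDP and MNA problems, with high probability, a semismooth Newton-CG based PPA enters its superlinear phase after polynomially many Newton steps.

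Several questions remain open. We do not know the optimal power of $d$ in Theorem 3.3, and we have not treated adaptive penalties or step lengths other than one. The polynomial in Theorem 4.1 has large degree, and that theorem does not bound the expected number of Newton steps.

## Appendix: Proof of Proposition 4.1

Consider the Lipschitz map
$$\Psi(w,y)=(w-\Pi(w)-M^*y,\ M\Pi(w)).$$
It is $1$-Lipschitz in $w$, by Proposition 2.1(i) and $\|M\|\le1$. The solutions of $\Psi(w,y)=g$ correspond to the KKT points through $w=\bar x+\bar s$ and $y=\bar y$. Letting $\kappa\to\infty$ and then $R\to\infty$ in Theorem 3.1 shows that almost every $g$ has at most one preimage. By the area formula, for every Borel set $E$,

$$\pi(E):=\int_E\phi_\sigma(\Psi-g_0)\,|\det\Psi'|\,dw\,dy=\Pr\{g\in\Psi(E)\}\le1.\tag{16}$$

In particular, the null set $\{\gamma=0\}$ may be ignored. Off this set,
$$\Psi'=I-V+KV,\qquad V=\begin{bmatrix}\Pi'(w)&0\\0&I\end{bmatrix},\qquad K=\begin{bmatrix}0&-M^*\\M&0\end{bmatrix}.$$

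If $0\prec V\prec I$, the matrix $V^{-1}-I+K$ has a positive definite symmetric part and hence a positive determinant. By continuity, $\det(I-V+KV)\ge0$ for all $0\preceq V\preceq I$. With the eigenvectors of $V$ fixed, this determinant is affine in each eigenvalue. As a function of any selected eigenvalues $\omega_l$, it therefore has the form

$$\det\Psi'=\sum_{\mathcal I}c_{\mathcal I}\prod_{l\in\mathcal I}\omega_l\prod_{l\notin\mathcal I}(1-\omega_l),\qquad c_{\mathcal I}\ge0.\tag{17}$$

Fix a block that is not a subspace, and let $\gamma_0(W)$ be its margin. For $0\le t\le1/(2d^2)$, we construct an injective map $S_t$ on $\{\gamma_0>0\}$ with the following properties. It acts on this block only and leaves the other variables fixed.

(a) $t\le\gamma_0(S_tW)\le t+\gamma_0(W)$.

(b) $\|S_tW-W\|\le3dt$.

(c) The measure $\det\Psi'\,dw\,dy$ of $S_t(E)$ is at least half that of $E$.

We use the standard integration formulas (cf. [9]). In spectral coordinates, Lebesgue measure is the invariant measure on the eigenvectors or singular vectors times a density in the spectrum. For symmetric matrices with eigenvalues $\xi_i$, and for $m\times n$ matrices with singular values $\xi_i$, this density is proportional respectively to

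$$\prod_{i<j}|\xi_i-\xi_j|\qquad\text{and}\qquad\prod_{i<j}|\xi_i-\xi_j|(\xi_i+\xi_j)\prod_i\xi_i^{\,n-m}.\tag{18}$$

The maps $S_t$ keep the eigenvectors or singular vectors fixed.

*Case 1: a semidefinite cone.* Write the eigenvalues of $W$ as $a_i>0$ and $-b_j<0$. Let $S_t$ add $t$ to every $a_i$ and $b_j$. Properties (a) and (b) are clear.

The eigenvectors of $\Pi'(W)$ stay fixed, and its eigenvalues other than $0$ and $1$ are $a_i/(a_i+b_j)$. In the product of (17) and (18), their denominators cancel the factors $a_i+b_j$. What remains is a polynomial in $(a,b)$ with nonnegative coefficients, multiplied by factors $|a_i-a_{i'}|$ and $|b_j-b_{j'}|$. The translation $S_t$ does not decrease this expression, which proves (c).

*Case 2: a nuclear norm ball, with $\|W\|_*<1$.* Put $S_tW=(1-t)W$. Here $\Pi'=I$, the new margin is $t+(1-t)\gamma_0(W)$, and the Jacobian is $(1-t)^{mn}\ge1/2$. All three properties follow.

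*Case 3: a nuclear norm ball, with $\|W\|_*>1$.* Write $\xi_i=\theta+a_i$ for $i\le r$, where $a_i>0$ and $\sum a_i=1$, and $\xi_j<\theta$ for $j>r$. Define $S_t$ by
$$\theta\mapsto\theta+t,\qquad a_i\mapsto(1-rt)a_i+t,\qquad\xi_j\mapsto\xi_j\quad(j>r).$$
This map preserves $r$ and the order of the singular values. It is injective, satisfies (a) and (b), and has Jacobian $(1-rt)^{r-1}$ in the spectrum.

By the formula for $\Pi'$ in [6, Proposition 2.3], the eigenvectors of $\Pi'(W)$ depend only on $r$ and the singular vectors. For $i<i'\le r$ and $i\le r<j$, its eigenvalues other than $0$ and $1$ are
$$\frac{a_i}{\xi_i-\xi_j},\qquad\frac{a_i}{\xi_i+\xi_j},\qquad\frac{a_i+a_{i'}}{\xi_i+\xi_{i'}},\qquad\frac{a_i}{\xi_i}\quad(n-m\text{ times}).$$
Each denominator cancels its own factor in (18). After this cancellation, $\omega_l$ in (17) is replaced by $a_i$ or $a_i+a_{i'}$, and $1-\omega_l$ by one of $\theta-\xi_j$, $\theta+\xi_j$, $2\theta$ and $\theta$. The remaining factors of (18) either equal some $|a_i-a_{i'}|$ or involve only the $\xi_j$ with $j>r$.

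The map $S_t$ multiplies each of these $mn-m$ nonnegative factors by at least $1-rt$. Including the Jacobian, the measure is multiplied by at least $(1-rt)^{mn}\ge1-d^2t\ge1/2$. This proves (c). The images in Cases 2 and 3 are disjoint, so the two cases together define $S_t$ for a nuclear norm block.

Now let $\tau=\delta t_0/(4d)$ and
$$E=\big\{(w,y):0<\gamma_0(W)<\tau,\ \ \|\Psi(w,y)-g_0\|\le\sigma\sqrt{d/\delta}\big\}.$$
For $t\le t_0$, property (b) shows that $S_t$ moves $\Psi$ by at most $\frac\sigma2\sqrt{\delta/d}$. On $E$, the Gaussian factor in (16) is therefore multiplied by at least $e^{-5/8}>1/2$. Together with (c), this gives $\pi(S_tE)\ge\pi(E)/4$.

By (a), the sets $S_{j\tau}E$ with integer $0\le j\le t_0/\tau$ are disjoint. It follows from (16) that $\pi(E)\le4\tau/t_0=\delta/d$. There are at most $d$ blocks, and Markov's inequality gives $\Pr\{\|g-g_0\|>\sigma\sqrt{d/\delta}\}\le\delta$. The total probability of failure is at most $2\delta$. □
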